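\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mut}{\tilde{\mu}}
\newcommand{\muh}{\hat{\mu}}
\newcommand{\lcb}{\mathrm{LCB}}
\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\good}{\mathcal{G}}

\title{A Short Analysis of ICQ-SE for Best-Arm Identification\\ Over Bit-Constrained Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner who must find the best of $K$ arms while receiving only $B$ bits from each arm per round. Faizal, Girish, Hanawal and Karamchandani designed the algorithm ICQ-SE for this task and bounded the numbers of samples, rounds and bits that it uses. We give a short, elementary proof of their theorem. The cost of quantization is the solution of one linear equation. With this constant in hand, a single induction shows that the learner's confidence intervals are both valid and narrow, and the inequality $\ln x\le x$ then bounds the stopping time. The algorithm and its range of parameters are unchanged. The proof covers every confidence level and lowers the constant in the per-arm bound from $410$ to $86$.
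\end{abstract}

\tableofcontents

\section{Introduction}
In \emph{best-arm identification}, a learner samples from $K$ unknown distributions, called arms, until it can name the one with the largest mean with error probability at most $\delta$. \emph{Successive Elimination} (SE) \cite{se} solves this problem by keeping a confidence interval for each mean and dropping an arm once its interval falls below another.

Suppose now that each arm is sampled by a remote agent whose messages are $B$ bits long. Faizal, Girish, Hanawal and Karamchandani \cite{icq} introduced \emph{Inflating Confidence for Quantization} (ICQ) for this setting and combined it with SE. Their main result \cite[Theorem 6]{icq} says that the resulting algorithm, ICQ-SE, satisfies a sample bound of the same order as SE and sends only logarithmically many messages per arm.

\textbf{Motivation.} The confidence widths of ICQ-SE are defined by a recursion. The proof in \cite{icq} first shows that they are valid, by an induction on failure events. Most of its length then goes into two calculations. The first expands the recursion, estimates the resulting weighted sum, and bounds the initial term separately. The second solves for the elimination time using the lower branch of the Lambert $W$ function and a published inequality for that branch. Each calculation requires $\delta$ to be small. We show that neither calculation is needed.

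\textbf{Contributions.} Our proof starts from the following observation. Suppose that the learner's width is at most $c$ times the agent's. In the next round, the agent's width shrinks by a factor of at most $\sqrt\alpha$, where $\alpha$ is the growth rate of the sample size. The recursion then makes the ratio of the two widths at most $1+2^{-B}(1+c\sqrt\alpha)$. Choosing $c$ to be the fixed point of this expression makes the bound reproduce itself. The resulting proof has the following features:
\begin{enumerate}
\item one chain of inequalities gives both the validity and the size of the intervals, and the recursion is never expanded;
\item the elimination time is bounded in one line, without special functions;
\item the only outside result used is the subgaussian tail bound for an average; and
\item it applies to all $\delta\in(0,1)$ and gives a smaller constant.
\end{enumerate}
The results are stated in Section \ref{sec:analysis}, and Appendix \ref{app:proofs} contains the entire proof.

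\section{Related work}
Regret minimization with few bits of feedback is studied in \cite{vial,hanna,mitra22}. Of these works, Mitra, Hassani and Pappas \cite{mitra22} come nearest to ICQ: they also quantize around the previous estimate and enlarge the confidence sets to absorb the error. For federated best-arm identification, \cite{mitra21} analyzes an elimination algorithm with quantized messages, and \cite{reddy} one with geometrically spaced messages. Later papers treat one-bit feedback for quantile bandits \cite{lau25}, batched linear bandits \cite{lau26}, and best-arm identification with finite variance \cite{luong}. They concern other algorithms and models. The only earlier proof of the ICQ-SE theorem that we know is the original one.

Our closest source is therefore \cite{icq}. We keep its union bound and its triangle-inequality argument that the empirical mean stays within the range of the quantizer. The value of $c$ also appears there, as the outcome of summing a geometric series. The comparison of intervals in the elimination step goes back to \cite{se}. The two devices that shorten the proof are familiar elsewhere. Bounding a recursion by a trial solution is standard in stochastic approximation \cite{chung}, and elementary ways to invert $t\le A\ln t+A'$ appear in \cite{antos} and \cite[Appendix A]{ssbd}. Our contribution is to organize the analysis of ICQ-SE around one invariant, \eqref{eq:invariant} below, so that these devices suffice.

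\section{Problem setup}
This section recalls the model of \cite{icq}. Logarithms without a base are natural.

\textbf{The distributed bandit.} There are $K\ge2$ agents. Agent $j$ draws from an i.i.d.\ sequence $r_{j,1},r_{j,2},\ldots$ with values in $[a,b]$ and mean $\mu_j$. Arm $1$ is the best arm, and $\Delta_j=\mu_1-\mu_j>0$ for $j\ne1$. The rewards are $\sigma^2$-subgaussian, that is, $\mathbb{E}e^{\lambda(r_{j,1}-\mu_j)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We use this only through the standard consequence \cite[Corollary 5.5]{ls}
\begin{equation}\label{eq:tail}
\prob\left(\Big|\frac1n\sum_{k=1}^n r_{j,k}-\mu_j\Big|>x\right)\le 2e^{-nx^2/(2\sigma^2)}\qquad(n\ge1,\ x>0).
\end{equation}

\textbf{The communication model.} In each round the learner tells some agents to draw a batch of samples, and each of them replies with $B$ bits over a noiseless channel. Messages from the learner are unrestricted.

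\textbf{Performance metrics.} We count the samples drawn, the rounds, and the bits sent by the agents. The aim is to bound all three on an event of probability at least $1-\delta$ on which the learner stops and returns arm $1$.

\section{The quantization scheme and algorithm}
Everything in this section is due to \cite{icq}. Fix integers $B\ge1$ and $1<\alpha<2^{2B}$, and let $\delta\in(0,1)$.

\textbf{Quantization scheme.} Cut $[m-w,m+w]$ into $2^B$ equal bins, and let $Q_{m,w}(x)$ be a bin midpoint nearest to $x$. When both parties know $m$ and $w$, this value can be sent with $B$ bits. Each bin has half-length $2^{-B}w$, so
\begin{equation}\label{eq:quant}
|x-m|\le w\quad\Longrightarrow\quad |Q_{m,w}(x)-x|\le 2^{-B}w.
\end{equation}

\textbf{Details of the algorithm.} Put $t_i=\alpha^i$, and let $\muh_{j,i}$ be the average of $r_{j,1},\ldots,r_{j,t_i}$. This average is defined whether or not the algorithm draws those samples. The agent's width $u_i$ and the learner's width $U_i$ are
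\begin{equation}\label{eq:widths}
u_i=\sigma\sqrt{\frac{2\ln(4Kt_i^2/\delta)}{t_i}},\qquad
U_0=b-a,\qquad U_i=u_i+2^{-B}(u_i+U_{i-1})\quad(i\ge1).
\end{equation}
They are written $U'(i,\delta)$ and $U(i,\delta)$ in \cite{icq}. Algorithm \ref{alg} lists the steps of both parties.\footnote{In \cite{icq} the maximum in the elimination step is written over all arms, although only active arms have bounds in round $i$. Including the last bounds of removed arms would not affect the proof.} An arm is \emph{active} in round $i$ if it belongs to $S$ at the start of that round, and \emph{survives} the round if it belongs to $S$ at the end.

\begin{algorithm}[!htbp]
\caption{ICQ-SE \cite{icq}}\label{alg}
\begin{algorithmic}[1]
\State $S\gets\{1,\ldots,K\}$; draw each $\mut_{j,0}$ uniformly from $[a,b]$ and share it with agent $j$
\For{$i=1,2,\ldots$}
\For{$j\in S$}
\State Agent $j$ brings its total number of samples to $t_i$
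\State It sends $\mut_{j,i}=Q_{m,w}(\muh_{j,i})$, where $m=\mut_{j,i-1}$ and $w=u_i+U_{i-1}$
\State $\lcb_{j,i}\gets\mut_{j,i}-U_i$ and $\ucb_{j,i}\gets\mut_{j,i}+U_i$
\EndFor
\State $S\gets\{j\in S:\ \ucb_{j,i}>\max_{k\in S}\lcb_{k,i}\}$
\State If $|S|=1$, stop and return its element
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis of the ICQ-SE algorithm}\label{sec:analysis}
We state two lemmas and then the main theorem, leaving the proofs to Appendix \ref{app:proofs}. Since $\sqrt\alpha<2^B$, the equation
\begin{equation}\label{eq:c}
c=1+2^{-B}\bigl(1+c\sqrt\alpha\bigr)\qquad\text{has the positive solution}\qquad c=\frac{2^B+1}{2^B-\sqrt\alpha}.
\end{equation}
To treat all confidence levels together, define
\begin{equation}\label{eq:v}
\bar\delta=\min\Bigl\{\delta,\ 4K\alpha^2e^{-(b-a)^2/(2c^2\sigma^2)}\Bigr\},\qquad
v_i=\sigma\sqrt{\frac{2\ln(4Kt_i^2/\bar\delta)}{t_i}}.
\end{equation}
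These two quantities are used only in the analysis. For every $\delta$ covered by the proof in \cite{icq}, they are simply $\bar\delta=\delta$ and $v_i=u_i$.

Let $\good$ be the event that $|\muh_{j,i}-\mu_j|\le u_i$ for all $j$ and all $i\ge1$. The first lemma contains everything we need to know about quantization.

\begin{lemma}\label{lem:track}
On $\good$, every arm $j$ active in round $i$ satisfies $|\mut_{j,i}-\mu_j|\le U_i\le cv_i$.
\end{lemma}

The second lemma is the only probabilistic step.

\begin{lemma}\label{lem:good}
$\prob(\good)\ge1-\delta$.
\end{lemma}

On $\good$, a suboptimal arm $j$ can survive round $i$ only if $\Delta_j<4cv_i$. This leads to the main result.

\begin{theorem}\label{thm:main}
Let $B\ge1$ and $1<\alpha<2^{2B}$ be integers, and let $\delta\in(0,1)$. For $j\ne1$, put
\[
N_j=\max\left\{\alpha,\ \frac{86\,\alpha c^2\sigma^2}{\Delta_j^2}\ln\left(\frac{256c^2\sigma^2\sqrt{4K/\bar\delta}}{\Delta_j^2}\right)\right\}.
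\]
With probability at least $1-\delta$, ICQ-SE stops and returns arm $1$, having used at most
\[
2\sum_{j\ne1}N_j\ \text{ samples},\qquad
\max_{j\ne1}\log_\alpha N_j\ \text{ rounds},\qquad\text{and}\qquad
2B\sum_{j\ne1}\log_\alpha N_j\ \text{ bits}.
\]
\end{theorem}

For comparison, the three bounds of \cite[Theorem 6]{icq} are $\mathcal O(\sum_{j\ne1}M_j)$, $\mathcal O(\sum_{j\ne1}\log_\alpha M_j)$ and $\mathcal O(B\sum_{j\ne1}\log_\alpha M_j)$, where, after correcting a misprint (Remark \ref{rem:statement}),
\[
M_j=\frac{410\,\alpha c^2\sigma^2}{\Delta_j^2}\ln\left(\frac{256c^2\sigma^2\sqrt{4K/\delta}}{\Delta_j^2}\right)+1.
\]
They are proved there for sufficiently small $\delta$, and in particular under the condition $\delta<4K\alpha^2e^{-(b-a)^2/(2\sigma^2)}$. Since $c>1$, this condition gives $\bar\delta=\delta$, and hence $N_j\le\max\{\alpha,M_j\}$. The entry $\alpha$ is the size of the first batch, which every arm draws in every run, and it is below $M_j$ for small $\delta$. Theorem \ref{thm:main} therefore yields all three bounds. For the remaining values of $\delta$, using $\bar\delta$ in place of $\delta$ adds at most $22\alpha(b-a)^2/\Delta_j^2$ to $N_j$.

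\begin{remark}\label{rem:statement}
Four details matter when comparing with the printed text of \cite{icq}.
\begin{enumerate}
\item Its theorem has $\sqrt{4K\delta}$ inside the logarithm, which would make the sample bound negative as $\delta\to0$. The penultimate line of its proof gives $\sqrt{4K/\delta}$.
\item Its Lemma 5 states $c$ with numerator $2^B+2$, whereas its proofs use $2^B+1$. We use the smaller value, so both versions follow.
\item Its restriction to small $\delta$ appears only in the proofs. No bound that is independent of $b-a$ can hold without such a restriction (Appendix \ref{app:examples}).
\item A footnote there describes subgaussianity by the case $n=1$ of \eqref{eq:tail}, while the proof uses \eqref{eq:tail} for averages, as we do. The case $n=1$ alone does not make the algorithm correct (Appendix \ref{app:examples}).
\end{enumerate}
\end{remark}

\begin{remark}
As in \cite[Remark 2]{icq}, the interval $[a,b]$ is needed only to start the induction. It is enough that it contain the means. Theorem \ref{thm:main} thus also holds for unbounded subgaussian rewards whose means lie in a known interval.
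\end{remark}

\section{Conclusion}
The guarantees of ICQ-SE follow from a union bound, one induction and the inequality $\ln x\le x$. The argument also explains the hypothesis $\alpha<2^{2B}$: it is exactly the condition for the fixed point in \eqref{eq:c} to exist and be positive. A natural next step is to look for a similar invariant when the number of bits or the batch size is chosen adaptively.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:track}]
By \eqref{eq:widths} and \eqref{eq:v}, we have $u_i\le v_i\le\sqrt\alpha\,v_{i+1}$. We show by induction that each round $i$ in which $j$ is active begins with
\begin{equation}\label{eq:invariant}
|\mut_{j,i-1}-\mu_j|\le U_{i-1}\le c\sqrt\alpha\,v_i.
\end{equation}
For $i=1$, both $\mut_{j,0}$ and $\mu_j$ lie in $[a,b]$, and $c\sqrt\alpha\,v_1=c\sigma\sqrt{2\ln(4K\alpha^2/\bar\delta)}\ge b-a$ by the choice of $\bar\delta$.

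If \eqref{eq:invariant} holds, then on $\good$ we have $|\muh_{j,i}-\mut_{j,i-1}|\le u_i+U_{i-1}$, so \eqref{eq:quant} applies. Adding the sampling error to the quantization error and using \eqref{eq:c},
\[
|\mut_{j,i}-\mu_j|\ \le\ u_i+2^{-B}(u_i+U_{i-1})\ =\ U_i\ \le\ \bigl(1+2^{-B}(1+c\sqrt\alpha)\bigr)v_i\ =\ cv_i.
\]
This is the claim for round $i$. Since $v_i\le\sqrt\alpha\,v_{i+1}$, it also gives \eqref{eq:invariant} for round $i+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
By \eqref{eq:tail}, $\prob(|\muh_{j,i}-\mu_j|>u_i)\le\delta/(2Kt_i^2)$. The sum over $j$ and $i$ is at most $\frac\delta2\sum_{i\ge1}4^{-i}<\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:good}, it suffices to argue on $\good$. By Lemma \ref{lem:track}, the interval $[\lcb_{j,i},\ucb_{j,i}]$ of an active arm contains $\mu_j$, and its length is $2U_i>0$. Arm $1$ is never removed, because $\lcb_{k,i}\le\mu_k<\mu_1\le\ucb_{1,i}$ for every other active arm $k$.

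Suppose that arm $j\ne1$ survives round $i$. Then
\[
\mu_1-2U_i\le\lcb_{1,i}<\ucb_{j,i}\le\mu_j+2U_i,
\]
so $\Delta_j<4U_i\le4cv_i$. Put $H=256c^2\sigma^2/\Delta_j^2$ and $\Lambda=\sqrt{4K/\bar\delta}$, so that $v_i^2=4\sigma^2\ln(\Lambda t_i)/t_i$. Squaring $\Delta_j<4cv_i$ and using $\ln x\le x$ gives
\[
4t_i\ <\ H\ln(\Lambda t_i)\ =\ H\ln(\Lambda H)+H\ln(t_i/H)\ \le\ H\ln(\Lambda H)+t_i.
\]
Hence $t_{i+1}=\alpha t_i<\frac\alpha3H\ln(\Lambda H)\le N_j$, since $256/3<86$. Also $t_1=\alpha\le N_j$.

It follows that the number $m_j$ of rounds in which arm $j\ne1$ is active satisfies $\alpha^{m_j}\le N_j$. The algorithm therefore stops and returns arm $1$ after $m_1=\max_{j\ne1}m_j$ rounds. Each arm $j$ uses $\alpha^{m_j}$ samples and $Bm_j$ bits, and arm $1$ uses as many as the last arm removed. Summing over the arms completes the proof.
\end{proof}

\section{Examples for Remark \ref{rem:statement}}\label{app:examples}
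These two examples justify the formulation of Theorem \ref{thm:main} and play no part in its proof. Both have $K=2$ and $\sigma=1$.

\textbf{Dependence on $b-a$.} Fix $B$, $\alpha$ and $\delta$. Let the rewards be the constants $\mu_1=1$ and $\mu_2=0$, and take $[a,b]=[0,R]$ with $R\ge1$. The event $\good$ always holds, so stopping in round $i$ requires $0\le\ucb_{2,i}\le\lcb_{1,i}\le1$. In particular, it requires $\mut_{1,i}\in[U_i,U_i+1]$. The difference $\mut_{1,i}-\mut_{1,0}$ lies in a deterministic set of at most $2^{Bi}$ numbers, and $\mut_{1,0}$ is uniform on $[0,R]$. The probability of stopping in round $i$ is thus at most $2^{Bi}/R$. As $R\to\infty$, the probability of stopping within any fixed number of rounds tends to zero.

\textbf{A tail bound for single rewards is insufficient.} Let $X$ be symmetric with $X^2=\min\{2\ln2+2Z,\,9\}$, where $Z$ is exponential with mean $1$. Then $\prob(|X|>x)\le2e^{-x^2/2}$ for all $x>0$, and $\operatorname{Var}X=2\ln2+2-4e^{-9/2}>3$. Let $D_n$ be the difference of two independent averages of $n$ copies of $X$. By Cram\'er's theorem \cite[Theorem 2.2.3]{dz}, $n^{-1}\ln\prob(D_n>y)\to-I(y)$ for small $y>0$, where the rate function satisfies $I(y)\sim y^2/(4\operatorname{Var}X)$ as $y\to0$. We can therefore fix a small $x>0$, and then a large $n$, such that
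\[
\prob(D_n>2x)\ge e^{-nx^2/3}>8n^2e^{-nx^2/2}=:\delta.
\]
Take $\alpha=n$, so that $u_1=x$. Give arms $1$ and $2$ the laws of $X+\Delta$ and $X$, with $0<\Delta\le1$ and $[a,b]=[-3,4]$. As $B\to\infty$, the quantization errors in round $1$ tend to zero uniformly, and $U_1\to x$. For large $B$ and small $\Delta$, arm $1$ is consequently removed in round $1$ with probability greater than $\delta$.

\end{document}
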